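# Decoupled Step-Sizes and Shadowing for the Forward Primal-Dual Half-Forward Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roldán's forward primal-dual half-forward algorithm (FPDHF) finds a zero of $A+L^*BL+C+D$, with $C$ $\zeta$-Lipschitz and $D$ $\beta$-cocoercive, when $\tau\sigma\|L\|^2+\tau/(2\beta)+\tau^2\zeta^2<1$. We ask what its second evaluation of $C$ achieves when $C$ is also cocoercive, as it is in convex minimization. We prove that the term $\tau^2\zeta^2$ can then be deleted, up to a limit on $\tau\zeta$. The limit is exactly $1/2$ for $1/\zeta$-cocoercive operators, lies between $0.81$ and $0.9$ for gradients of convex functions, and is exactly $1$ for convex quadratics. Moreover, whether or not a solution exists, the iterates stay forever within a constant multiple of their first step from the Condat–Vũ orbit that uses the exact resolvent of $A+C$. This yields an $o(n^{-1/2})$ last-iterate rate and, without solutions, convergence of the differences of the iterates to the minimal displacement vector.

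**Keywords.** Operator splitting, primal-dual algorithms, cocoercive operators, step-sizes, last-iterate convergence.

**2020 Mathematics Subject Classification.** 47H05, 65K05, 65K15, 90C25.

## 1. Introduction

Many models in optimization, imaging and game theory lead to an inclusion $0\in(A+L^*BL+C+D)x$. Here $A$ and $B$ are maximally monotone, $L$ is linear and bounded, $C$ is $\zeta$-Lipschitz, and $D$ is $\beta$-cocoercive. We begin with what is known about its special cases, writing $\tau$ and $\sigma$ for the primal and dual step-sizes.

For $C=0$, the Condat–Vũ algorithm (CV) [7, 19] converges if
$$\tau\sigma\|L\|^2+\frac{\tau}{2\beta}<1.\tag{1.1}$$
Its iteration map is averaged, so the residual of its last iterate is $o(n^{-1/2})$. If there is no solution, the differences of its iterates converge to the minimal displacement vector [3], which is used to certify infeasibility [1, 10].

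For $B=0$ and $L=0$, one has the forward-backward-half-forward algorithm (FBHF) [6], an extension of Tseng's method [18]. It corrects each step with a second evaluation of $C$. Roldán [16] merged CV and FBHF into FPDHF and proved weak convergence under
$$\tau\sigma\|L\|^2+\frac{\tau}{2\beta}+\tau^2\zeta^2<1.\tag{1.2}$$
Inexact and line-search versions followed [13, 2]. To our knowledge, no available analysis removes the last term of (1.2). The correction also destroys nonexpansiveness, and the standard complexity bounds for such methods concern best or averaged iterates [14]. A last-iterate rate is known when $C$ is the only operator, in which case FPDHF is the extragradient method [8].

In all the experiments of [16], $C$ is the gradient of a convex function and hence $1/\zeta$-cocoercive. It could then be merged with $D$ and evaluated only once, at the price of adding $\tau\zeta/2$ to the left side of (1.1). This raises a question that does not seem to have been considered: *what does the half-forward step buy when $C$ is cocoercive?*

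We show that it makes the algorithm behave as if the resolvent of $A+C$ were available, in two senses. First, (1.1) alone guarantees convergence as long as $\tau\zeta$ stays below an absolute constant. Second, on a step-size region strictly larger than (1.2), FPDHF shadows the CV orbit computed with that resolvent, and so inherits the properties of CV recalled above.

Several ingredients have precedents. Ryu and Vũ [17] used an additional cocoercivity assumption to prove convergence of a different method with Tseng's correction. Transferring asymptotic properties through almost-orbits is classical [15]. Cycles were used as counterexamples in [9, 11], and [11] exhibits a gap between quadratic and general convex functions for the heavy-ball method.

Section 2 states the problem and the step-size condition, and Section 3 collects background. Section 4 proves the main theorem, and Section 5 draws its consequences. Section 6 shows how far the decoupling can go.

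## 2. Problem Statement and Algorithm

**Problem 2.1.** Let $\mathcal H$ and $\mathcal G$ be real Hilbert spaces. Let $A\colon\mathcal H\to2^{\mathcal H}$ and $B\colon\mathcal G\to2^{\mathcal G}$ be maximally monotone, and let $L\colon\mathcal H\to\mathcal G$ be linear and bounded. Let $C\colon\mathcal H\to\mathcal H$ be $1/\zeta$-cocoercive and $D\colon\mathcal H\to\mathcal H$ be $\beta$-cocoercive, with $\zeta,\beta>0$. Find $(x,u)$ such that
$$0\in\mathbf M(x,u):=\big((A+C+D)x+L^*u\big)\times\big(B^{-1}u-Lx\big).\tag{2.1}$$
The solution set $\mathbf Z$ is allowed to be empty.

We distinguish three nested cases:

- **(a)** there is no further assumption;
- **(b)** $C=\nabla h$, where $h$ is convex with $\zeta$-Lipschitz gradient;
- **(c)** as in (b), with $h$ quadratic.

Case (b) contains the Kuhn–Tucker conditions of the convex problem
$$\min_{x\in\mathcal H}\ f(x)+g(Lx)+h(x)+d(x)\tag{2.2}$$
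of [16, Problem 2.2], through $A=\partial f$, $B=\partial g$ and $D=\nabla d$.

**Algorithm 2.2** (FPDHF [16]). Given $w_0=(x_0,u_0)$ and $\tau,\sigma>0$, define $w_n=(x_n,u_n)$ by
$$\left\lfloor\begin{aligned}
z_n&=J_{\tau A}\big(x_n-\tau(L^*u_n+Cx_n+Dx_n)\big)\\
q_n&=\tau(Cz_n-Cx_n)\\
u_{n+1}&=J_{\sigma B^{-1}}\big(u_n+\sigma L(2z_n-x_n-q_n)\big)\\
x_{n+1}&=z_n-q_n.\end{aligned}\right.\tag{2.3}$$

The vectors $z_n$ and $q_n$ carry the index $n+1$ in [16]. We compare (2.3) with the CV map $T\colon(x,u)\mapsto(x^+,u^+)$ that treats $A+C$ implicitly:
$$x^+=J_{\tau(A+C)}\big(x-\tau(L^*u+Dx)\big),\qquad u^+=J_{\sigma B^{-1}}\big(u+\sigma L(2x^+-x)\big).\tag{2.4}$$
Its fixed point set is $\mathbf Z$.

Set $b=\tau\zeta$ and $\theta=1-\tau\sigma\|L\|^2-\tau/(2\beta)$. For $b<1$, define $\gamma\in\,]0,1]$ by
$$\gamma=\begin{cases}\min\Big\{1,\dfrac1{2b},\dfrac{(1-b)(1+3b)}{2b}\Big\}&\text{in case (a)},\\[2mm]
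\min\Big\{1,\dfrac{(1-b)(2+b)(3+b)}2\Big\}&\text{in case (b)},\\[2mm]
1&\text{in case (c)}.\end{cases}\tag{2.5}$$
Our step-size condition is
$$b<1\qquad\text{and}\qquad\theta>(1-\gamma)b^2.\tag{2.6}$$
It is weaker than (1.2), which reads $\theta>b^2$. When $\gamma=1$, its second part is exactly (1.1). The following table summarizes Theorems 4.4 and 6.2, with $b_*\approx0.8136$ the positive root of $b^3+4b^2+b=4$.

| Operator $C$ | (1.1) suffices if | (1.1) does not suffice if |
|---|---|---|
| (a) cocoercive | $\tau\zeta\le1/2$ | $\tau\zeta>1/2$ |
| (b) gradient | $\tau\zeta\le b_*$ | $\tau\zeta\ge9/10$ |
| (c) gradient of a quadratic | $\tau\zeta<1$ | $\tau\zeta\ge1$ |

## 3. Preliminaries and Notation

Our notation follows [5]. In particular, $J_A=(\mathrm{Id}+A)^{-1}$, and $C$ is $\mu$-cocoercive if $\langle Cx-Cy\mid x-y\rangle\ge\mu\|Cx-Cy\|^2$ for all $x,y$.

If $\theta>0$, then
$$\|(x,u)\|_V^2=\|x\|^2-2\tau\langle Lx\mid u\rangle+\frac\tau\sigma\|u\|^2=\|x\|^2-\tau\sigma\|Lx\|^2+\frac\tau\sigma\|u-\sigma Lx\|^2\tag{3.1}$$
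defines an equivalent Hilbert norm on $\mathcal H\times\mathcal G$, and
$$\sqrt\theta\,\|x\|\le\|(x,u)\|_V,\qquad\|x-\tau L^*u\|\le\|(x,u)\|_V.\tag{3.2}$$

We use the following standard results.

**(F1)** [5, Theorem 18.15] If $h$ is convex and $C=\nabla h$ is $\zeta$-Lipschitz, then
$$h(y)\ge h(x)+\langle Cx\mid y-x\rangle+\tfrac1{2\zeta}\|Cy-Cx\|^2\quad\text{for all }x,y.$$

**(F2)** [3], [5, Chapter 5] Let $T$ be an averaged nonexpansive map on a Hilbert space. For every $w$, the sequence $T^kw-T^{k+1}w$ converges strongly to the least-norm element of $\overline{\operatorname{ran}}(\mathrm{Id}-T)$, called the minimal displacement vector. If $T$ has a fixed point, then $T^kw$ converges weakly to one. Otherwise $\|T^kw\|\to\infty$.

**(F3)** (von Neumann) If $S$ is a linear isometry of a Hilbert space, then $\frac1k\sum_{j<k}S^j$ converges strongly to the orthogonal projection onto $\ker(\mathrm{Id}-S)$.

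**(F4)** (Kirszbraun) A Lipschitz map from a subset of a Hilbert space into that space extends to the whole space with the same constant.

Replacing $(A,B,C,D,u,\sigma,\tau)$ by $(\tau A,\tau B,\tau C,\tau D,\tau u,\tau\sigma,1)$ changes neither $b,\theta,x_n,z_n,q_n$ nor the values of the norm (3.1). **We therefore take $\tau=1$, and so $\zeta=b$, in Propositions 4.1–4.3 and in all proofs.**

## 4. Convergence Theory

Given $w=(x,u)$ and $w^+=(x^+,u^+)$, we call $(w,z,w^+)$ a *step* if
$$x-x^+-L^*u-Dx-Cz\in Az,\qquad\frac{u-u^+}\sigma+L(z+x^+-x)\in B^{-1}u^+.\tag{4.1}$$
To a step we attach
$$r=x-z,\qquad q=z-x^+,\qquad s=u-u^+-\sigma Lr.$$
Three kinds of steps will occur:

- the $n$-th step $(w_n,z_n,w_{n+1})$ of FPDHF, with vectors $r_n,q_n,s_n$;
- the step $(w,x^+,Tw)$, for which $q=0$;
- the step $(w,x,w)$ with $w\in\mathbf Z$, for which $r$, $q$ and $s$ vanish.

The first proposition is a version of [16, Proposition 4.1] for two arbitrary steps. It retains the term contributed by the monotonicity of $C$.

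**Proposition 4.1.** *Suppose that $\theta>0$. Consider two steps, and let $\Delta$ denote the difference of corresponding quantities. Then*
$$\|\Delta w^+\|_V^2+\theta\|\Delta r\|^2+\tfrac1\sigma\|\Delta s\|^2+2\langle\Delta Cz\mid\Delta z\rangle\le\|\Delta w\|_V^2+\|\Delta q\|^2,\tag{4.2}$$
$$\|\Delta(w-w^+)\|_V\le\big(\|\Delta r\|^2+\tfrac1\sigma\|\Delta s\|^2\big)^{1/2}+\|\Delta q\|.\tag{4.3}$$

*Proof.* Put $y=(z,u^+)$. Adding the monotonicity inequalities of $A$ and $B^{-1}$ for (4.1) gives
$$\begin{aligned}2\langle\Delta Cz+\Delta Dx\mid\Delta z\rangle&\le2\langle\Delta(w-w^+)\mid\Delta y\rangle_V\\&=\|\Delta w\|_V^2-\|\Delta w^+\|_V^2-\|\Delta(w-y)\|_V^2+\|\Delta(w^+-y)\|_V^2.\end{aligned}$$
By (3.1),
$$\|\Delta(w^+-y)\|_V=\|\Delta q\|,\qquad\|\Delta(w-y)\|_V^2=\|\Delta r\|^2-\sigma\|L\Delta r\|^2+\tfrac1\sigma\|\Delta s\|^2.$$
These two identities give (4.3). For (4.2), use in addition
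$$2\langle\Delta Dx\mid\Delta z\rangle\ge2\beta\|\Delta Dx\|^2-2\langle\Delta Dx\mid\Delta r\rangle\ge-\tfrac1{2\beta}\|\Delta r\|^2.\qquad\square$$

For two steps of $T$, we recover the fact that $T$ is averaged:
$$\|Tw-Tw'\|_V^2+\theta\|(w-Tw)-(w'-Tw')\|_V^2\le\|w-w'\|_V^2.\tag{4.4}$$
For FPDHF, write $\delta_n=w_n-w_{n+1}$. Since $x_n-x_{n+1}=r_n+q_n$, we have
$$\|q_n\|\le b\|r_n\|,\qquad(1-b)\sqrt\theta\,\|r_n\|\le\|\delta_n\|_V.\tag{4.5}$$

The new information comes from comparing the second evaluation of $C$ in one iteration with the first evaluation in the next. Define
$$p_n=\frac{Cz_n-Cx_{n+1}}b,\qquad t_n=q_n-p_n.$$
Since $z_n-x_{n+1}=q_n$, cocoercivity gives $\langle p_n\mid t_n\rangle\ge0$. In particular, $\|p_n\|$ and $\|t_n\|$ are at most $\|q_n\|$.

**Proposition 4.2.** *Suppose that $b<1$. Let $(\alpha,\kappa)=(0,1/b)$ in case (a), and $(\alpha,\kappa)=(1,1+2/b)$ in case (b).*

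*(i) Let $m,n\in\mathbb N$ and $z\in\mathcal H$, and put $e=Cz_n-Cz$ and $e'=Cz_n-Cz_m$. Then*
$$\langle e\mid z_n-z\rangle\ge\tfrac1b\|e\|^2+\alpha\langle t_n\mid e-bp_n\rangle,\tag{4.6}$$
$$\langle e'\mid z_n-z_m\rangle\ge\tfrac1b\|e'\|^2+\alpha\big(\langle t_n-t_m\mid e'\rangle-b\langle t_n\mid p_n\rangle-b\langle t_m\mid p_m\rangle\big).\tag{4.7}$$

*(ii) Let $e,p,t$ be vectors of any real Hilbert space, with $\langle p\mid t\rangle\ge0$, and put $q=p+t$. Then*
$$\tfrac2b\|e\|^2+2\alpha\langle t\mid e-bp\rangle+\kappa\big(\|e-q\|^2-\|e-bp\|^2\big)\ge\gamma\|q\|^2.\tag{4.8}$$

*Proof.* (i) In case (a), both inequalities express cocoercivity. In case (b), note that $Cx_{n+1}-Cz=e-bp_n$. Apply (F1) to the pairs $(z,x_{n+1})$ and $(x_{n+1},z_n)$ and add:
$$\begin{aligned}h(z_n)-h(z)-\langle Cz\mid z_n-z\rangle&\ge\langle e-bp_n\mid q_n\rangle+\tfrac1{2b}\|e-bp_n\|^2+\tfrac b2\|p_n\|^2\\&=\tfrac1{2b}\|e\|^2+\langle t_n\mid e-bp_n\rangle.\end{aligned}\tag{4.9}$$
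Adding (F1) for the pair $(z_n,z)$ gives (4.6). For (4.7), take $z=z_m$ in (4.9) and add the same inequality with $m$ and $n$ exchanged.

(ii) The left side of (4.8) equals
$$\tfrac2b\|e\|^2-2\langle e\mid v\rangle+\kappa\|q\|^2-\kappa b^2\|p\|^2-2\alpha b\langle t\mid p\rangle,\qquad v=(\kappa-\alpha)t+\kappa(1-b)p.$$
The first two terms add up to at least $-\frac b2\|v\|^2$. Expanding, we obtain the lower bounds
$$\begin{aligned}&\tfrac1{2b}\big(\|t\|^2+2(1+b)\langle t\mid p\rangle+(1-b)(1+3b)\|p\|^2\big)&&\text{in case (a)},\\&\|t\|^2+4\langle t\mid p\rangle+\tfrac12(1-b)(2+b)(3+b)\|p\|^2&&\text{in case (b)}.\end{aligned}$$
Each of them dominates $\gamma(\|t\|^2+2\langle t\mid p\rangle+\|p\|^2)$ term by term. $\square$

**Proposition 4.3.** *In cases (a) and (b), assume (2.6) and set $\eta=\theta-(1-\gamma)b^2>0$.*

*(i) For $w=(x,u)\in\mathbf Z$, the quantity $\Phi_n=\|w_n-w\|_V^2+\kappa\|Cx_n-Cx\|^2$ satisfies*
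$$\Phi_{n+1}\le\Phi_n-\eta\|r_n\|^2-\tfrac1\sigma\|s_n\|^2.$$

*(ii) Even if $\mathbf Z=\varnothing$, we have $\|w_n-w_0\|_V\le K_0\,n\|\delta_0\|_V$, where $K_0$ depends only on $b$, $\theta$ and the case.*

*Proof.* By (4.6) and (4.8), every $z\in\mathcal H$ satisfies
$$2\langle Cz_n-Cz\mid z_n-z\rangle\ge\gamma\|q_n\|^2+\kappa\|Cx_{n+1}-Cz\|^2-\kappa\|Cx_n-Cz\|^2.\tag{4.10}$$
For (i), apply (4.2) to the $n$-th step and to $(w,x,w)$, and use (4.10) and (4.5).

For (ii), let $E_n=(\|w_n-w_0\|_V^2+\kappa\|Cx_n-Cz_0\|^2)^{1/2}$. Apply (4.2) to the steps $n$ and $0$, and use (4.10) with $z=z_0$:
$$\begin{aligned}\|w_{n+1}-w_1\|_V^2+\kappa\|Cx_{n+1}-Cz_0\|^2&\le E_n^2+\|q_n-q_0\|^2-\gamma\|q_n\|^2-\theta\|r_n-r_0\|^2\\&\le E_n^2-\eta\|r_n\|^2+4\|r_n\|\|r_0\|+\|r_0\|^2\\&\le E_n^2+(1+4/\eta)\|r_0\|^2.\end{aligned}$$
Hence $E_{n+1}\le E_n+\sqrt{1+4/\eta}\,\|r_0\|+\|\delta_0\|_V$. Since $E_0=\sqrt\kappa\,\|q_0\|$, the claim follows from (4.5). $\square$

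We can now prove the main theorem.

**Theorem 4.4.** *In the setting of Problem 2.1, assume (2.6). There is a constant $K$, depending only on $b$, $\theta$ and the case, such that every sequence generated by Algorithm 2.2 has the following properties.*

*(i) For every $n$, $\ \sum_{k\ge n}\|q_k\|^2\le K\|\delta_n\|_V^2$.*

*(ii) For every $n$,*
$$\sup_{k\ge0}\|w_{n+k}-T^kw_n\|_V^2+\sum_{k\ge0}\big\|\delta_{n+k}-(T^kw_n-T^{k+1}w_n)\big\|_V^2\le K\|\delta_n\|_V^2.$$

*(iii) If $\mathbf Z\ne\varnothing$, then $(w_n)$ converges weakly to a point of $\mathbf Z$.*

*Proof.* The algorithm can be restarted at any iterate, so it suffices to prove (i) and (ii) for $n=0$. Let $\ell=\|\delta_0\|_V$ and $\bar w_n=T^nw_0$, and mark the quantities attached to the steps of this orbit with a bar. Put
$$\xi_n=r_n-\bar r_n,\qquad e_n=Cz_n-C\bar z_n.$$
By (4.2) and the cocoercivity of $C$,
$$\|w_{n+1}-\bar w_{n+1}\|_V^2+\theta\|\xi_n\|^2+\tfrac1\sigma\|s_n-\bar s_n\|^2+\tfrac2b\|e_n\|^2\le\|w_n-\bar w_n\|_V^2+\|q_n\|^2.\tag{4.11}$$

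**Proof of (i) in cases (a) and (b).** The difficulty is that $r_n$ may remain of order $\ell$ for a very long time, or forever. We show that the slowly varying part of the motion produces almost no correction.

Suppose that no constant works. Then there are instances indexed by $i\ge1$, all in the same case and with the same $b$ and $\theta$, such that $\sum_n\|q_n\|^2>i\ell^2$. We omit the index $i$, and $O(\cdot)$ is uniform in $i$. By Proposition 4.3(ii) and (4.5), $\|r_n\|$ and $\|q_n\|$ are $O((n+1)\ell)$. We can therefore choose $\lambda\in\,]1-1/i,1[$ such that
$$i\ell^2<Q:=\sum_n\lambda^n\|q_n\|^2<\infty.$$
We will repeatedly use the following fact: if nonnegative sequences satisfy $F_{n+1}+a_n\le F_n+c_n$, then $\sum\lambda^na_n\le F_0+\sum\lambda^nc_n$.

*Step 1: a limit space.* Let $\operatorname{LIM}$ denote the limit in $i$ along a free ultrafilter. Consider families $a$ that consist of one sequence $(a_n)$ in the primal space of each instance and satisfy $\sup_iQ^{-1}\sum_n\lambda^n\|a_n\|^2<\infty$. Equip them with
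$$[a,a']=\operatorname{LIM}\ Q^{-1}\sum_n\lambda^n\langle a_n\mid a'_n\rangle.$$
Factoring out the null vectors and completing gives a Hilbert space $\mathcal E$, with norm $|\cdot|$. Any family with $\sum_n\|a_n\|^2=O(\ell^2)$ is zero in $\mathcal E$.

Since $\lambda\to1$, the shift defined by $(Sa)_0=0$ and $(Sa)_n=a_{n-1}$ is an isometry of $\mathcal E$. Let $\Pi$ be the orthogonal projection onto its fixed vectors, and write $\tilde a=a-\Pi a$. By (F3), $\Pi_k:=\frac1k\sum_{j<k}S^j\to\Pi$ strongly. Consequently
$$\frac1N\sum_{k=1}^N[a-S^ka,\,a'-S^ka']\to2[\tilde a,\tilde a']=2[a,\tilde a'].\tag{4.12}$$

*Step 2: vectors of $\mathcal E$.* The families $q,p,t$ belong to $\mathcal E$, with $|q|=1$, $q=p+t$ and $[p,t]\ge0$. By (4.11), $\xi$ and $e$ also belong to $\mathcal E$. For fixed $n$, the $n$-th terms of these five families are $O(\ell)$, so any fixed number of initial terms can be ignored.

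Inequality (4.11) also gives $\|\bar w_1-w_0\|_V\le\ell+\|q_0\|=O(\ell)$. Summing (4.2) over consecutive steps of $(\bar w_n)$, we get
$$\sum_n\big(\|\bar r_{n+1}-\bar r_n\|^2+\|C\bar z_{n+1}-C\bar z_n\|^2\big)=O(\ell^2).$$
For fixed $k$, the families $(r_n-r_{n-k})_{n\ge k}$ and $(Cz_n-Cz_{n-k})_{n\ge k}$ therefore represent $\xi-S^k\xi$ and $e-S^ke$.

Now $Cz_n-Cz_{n-1}=q_n-bp_{n-1}$, so $\tilde e-S\tilde e=e-Se=q-bSp$. That is, $\tilde e-q=S(\tilde e-bp)$, and thus
$$|\tilde e-q|=|\tilde e-bp|.\tag{4.13}$$

*Step 3: an upper bound.* For $n\ge k\ge1$, let $\varepsilon_{n,k}=\langle Cz_n-Cz_{n-k}\mid z_n-z_{n-k}\rangle\ge0$. Apply (4.2) to the steps $n$ and $n-k$, and sum with the weights $\lambda^n$. The initial term $\|w_k-w_0\|_V^2$ is $O(\ell^2)$ for fixed $k$. Hence $\varepsilon_k=\operatorname{LIM}Q^{-1}\sum_{n\ge k}\lambda^n\varepsilon_{n,k}$ satisfies
$$\theta|\xi-S^k\xi|^2+2\varepsilon_k\le|q-S^kq|^2\le4.\tag{4.14}$$
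By (4.7),
$$\varepsilon_k\ge\tfrac1b|e-S^ke|^2+\alpha\big([t-S^kt,\,e-S^ke]-2b[t,p]\big).$$
Insert this in (4.14), average over $k$ by (4.12), and divide by $2$:
$$\theta|\tilde\xi|^2+\tfrac2b|\tilde e|^2+2\alpha[t,\tilde e-bp]\le|\tilde q|^2.$$
Applying (4.8) in $\mathcal E$ to $\tilde e,p,t$, and using (4.13), we conclude that
$$\theta|\tilde\xi|^2+\gamma\le|\tilde q|^2.\tag{4.15}$$

*Step 4: a lower bound.* Fix $k$, and let $m_n=(z_{n-k}-z_n)/k$ for $n\ge k$. The point $z_n+m_n$ lies on the segment from $z_n$ to $z_{n-k}$. By the cocoercivity and the monotonicity of $C$,
$$\tfrac1b\|C(z_n+m_n)-Cz_n\|^2\le\langle C(z_n+m_n)-Cz_n\mid m_n\rangle\le\langle Cz_{n-k}-Cz_n\mid m_n\rangle=\frac{\varepsilon_{n,k}}k.$$
Since $x_n=z_n+r_n$, it follows that
$$\|q_n\|\le b\|r_n-m_n\|+\sqrt{b\,\varepsilon_{n,k}/k}.$$
Moreover, $z_{j-1}-z_j=r_j+q_{j-1}$, so
$$r_n-m_n=\frac1k\sum_{j<k}\big(r_n-r_{n-j}-q_{n-j-1}\big).$$
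By Step 2, this family represents $\xi-\Pi_k\xi-\Pi_kSq$. Minkowski's inequality and the bound $\varepsilon_k\le2$ give
$$1\le b\,|\xi-\Pi_k\xi-\Pi_kSq|+\sqrt{2b/k}.$$
Letting $k\to\infty$, we obtain $1\le b^2|\tilde\xi-\Pi q|^2=b^2\big(|\tilde\xi|^2+|\Pi q|^2\big)$. Since $\theta\le1$, (4.15) now yields
$$\frac\theta{b^2}\le\theta|\tilde\xi|^2+|\Pi q|^2\le|\tilde q|^2+|\Pi q|^2-\gamma=1-\gamma.$$
This contradicts (2.6).

**Proof of (i) in case (c).** The linear part $R$ of $C$ is self-adjoint, with $0\le R\le b\,\mathrm{Id}$. Let $W=R^2(\mathrm{Id}-R)^{-1}\ge0$, and let $\Delta$ be the difference between the steps $n+1$ and $n$. Then $\Delta q=R(\Delta z-\Delta x)$ and $\Delta x^+=\Delta x+(\mathrm{Id}-R)(\Delta z-\Delta x)$. Expanding gives
$$\|\Delta q\|^2+\langle W\Delta x^+\mid\Delta x^+\rangle-\langle W\Delta x\mid\Delta x\rangle=\langle R\Delta z\mid\Delta z\rangle-\langle R\Delta x^+\mid\Delta x^+\rangle.$$
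Put $\Psi_n=\|\delta_n\|_V^2+\langle W(x_{n+1}-x_n)\mid x_{n+1}-x_n\rangle$. Combining this identity with (4.2) shows that $\Psi_{n+1}+\langle R\Delta z\mid\Delta z\rangle\le\Psi_n$. Hence
$$\sum_n\|Cz_{n+1}-Cz_n\|^2\le b\Psi_0.$$
Since $\|q_{n+1}\|\le\|Cz_{n+1}-Cz_n\|+b\|q_n\|$, we get
$$(1-b)\Big(\sum_n\|q_n\|^2\Big)^{1/2}\le\|q_0\|+\sqrt{b\Psi_0}.$$
By (3.2) and (4.5), the right side is at most $\ell$ times a constant depending only on $b$ and $\theta$.

**Proof of (ii).** Sum (4.11), use (i) and (4.3), and enlarge $K$.

**Proof of (iii).** By (F2), for each $n$ the sequence $(T^kw_n)_k$ converges weakly to some $y_n\in\mathbf Z$. By (ii) with $n=0$ and (F2), $(w_n)$ is bounded and $\delta_n\to0$. Let $w$ be a weak sequential cluster point of $(w_n)$. By (ii) and the weak lower semicontinuity of the norm, $\|w-y_n\|_V\le\sqrt K\|\delta_n\|_V\to0$. Thus $w=\lim y_n$ is the only such point, and it lies in the closed set $\mathbf Z$. $\square$

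**Remark 4.5.**

1. In Theorem 4.4(i), it is not enough that $C$ be monotone and Lipschitz. On $\mathbb R^2$, let $C$ be the rotation by $\pi/2$, let $Ax=c-Cx$ with $c\ne0$, and let $L=0$ and $D=0$. Then $q_n$ is a nonzero constant.
2. Condition (1.1) is the classical one, but it is not always necessary: see the constant $4/3$ for the Chambolle–Pock method in [4, 12]. Our subject is the additional cost of $C$.
3. The algorithm PD3O [20], applied to (2.2) with the smooth term $h+d$, allows $\tau\sigma\|L\|^2<1$ and $\tau(\zeta+1/\beta)<2$. It separates $L$ from the smooth terms, whereas Theorem 4.4 separates $h$ from both $L$ and $d$. Neither step-size region contains the other.

## 5. Applications

The results of this section hold under (2.6), and so for all the step-sizes allowed in [16]. With $B=0$ and $L=0$, they apply to FBHF and to Tseng's method.

### 5.1. Rate of the last iterate

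Convergence rates for FPDHF are listed as future work in [16].

**Corollary 5.1.** *Assume (2.6). There is a constant $K'$, depending only on $b$, $\theta$ and the case, such that $\|\delta_m\|_V\le K'\|\delta_n\|_V$ for all $m\ge n$. If $w\in\mathbf Z$, then*
$$\|w_{n+1}-w_n\|_V\le\frac{K'\|w_0-w\|_V}{\sqrt{n+1}},$$
*and both $\|w_{n+1}-w_n\|_V$ and $\operatorname{dist}\big(0,\mathbf M(z_n,u_{n+1})\big)$ are $o(n^{-1/2})$.*

*Proof.* The norms $\|T^kw_n-T^{k+1}w_n\|_V$ are nonincreasing in $k$. Using Theorem 4.4(ii) for the indices $k$ and $0$, we get $\|\delta_{n+k}\|_V\le(1+2\sqrt K)\|\delta_n\|_V$.

Let $w=(x,u)\in\mathbf Z$, so that $x=J_A(x-L^*u-Cx-Dx)$. The resolvent $J_A$ is nonexpansive, and $C+D$ is $3$-Lipschitz because $b<1$ and $1/\beta<2$. By (3.2),
$$\|q_0\|\le\|z_0-x\|+\|x_0-x\|\le(1+4/\sqrt\theta)\|w_0-w\|_V.$$
By (4.2), $\|\delta_0\|_V\le2\|w_0-w\|_V+\|q_0\|$. By (4.4), $\theta\sum_k\|T^kw_0-T^{k+1}w_0\|_V^2\le\|w_0-w\|_V^2$. Theorem 4.4(ii) therefore bounds $\sum_k\|\delta_k\|_V^2$ by a constant times $\|w_0-w\|_V^2$. For $j\le n$,
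$$(n-j+1)\|\delta_n\|_V^2\le(1+2\sqrt K)^2\sum_{k=j}^n\|\delta_k\|_V^2.$$
The choices $j=0$ and $j=\lfloor n/2\rfloor$ give the two rates for $\delta_n$.

Finally, by (4.1), $\mathbf M(z_n,u_{n+1})$ contains
$$\Big(x_n-x_{n+1}-L^*(u_n-u_{n+1})+Dz_n-Dx_n,\ \ \tfrac1\sigma(u_n-u_{n+1})-L(x_n-x_{n+1})\Big),$$
whose norm is $O(\|\delta_n\|_V)$ by (4.5). $\square$

### 5.2. Problems without a solution

**Corollary 5.2.** *Assume (2.6), and let $\mathbf v$ be the minimal displacement vector of $T$ for the norm $\|\cdot\|_V$. Then $w_n-w_{n+1}\to\mathbf v$ strongly, and $\sum_n\|z_n-x_{n+1}\|^2<\infty$. Moreover, $\|w_n\|_V\to\infty$ if and only if $\mathbf Z=\varnothing$.*

*Proof.* Combine Theorem 4.4 with (F2). $\square$

For (2.2) with $d=0$, the map $T$ is the Chambolle–Pock operator for $f+h$ and $g$. Thus FPDHF computes the vector studied in [1, 10] without evaluating the proximity operator of $f+h$.

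### 5.3. Image deblurring

The experiment of [16, Section 6.3] belongs to case (b), with $\zeta=10$, $\beta=1$, $\|L\|^2\approx8$ and $\tau\approx0.0927$. Condition (1.2) allows $\sigma$ up to about $0.13$. Here $\gamma\approx0.42$, and (2.6) allows $\sigma$ up to about $0.61$. This is a comparison of guarantees; we have not repeated the experiment.

## 6. Limits on the Step-Size

The next proposition turns a periodic solution of the correction recursion alone into a cycle of the whole algorithm. The extra coordinates store the energy that the correction injects in (4.2).

**Proposition 6.1.** *Let $C_0$ be a cocoercive operator on a Euclidean space $\mathcal H_0$. Let $(x_n,z_n)$ have period $P\ge2$ and satisfy $x_{n+1}=z_n-q_n$, where $q_n=C_0z_n-C_0x_n$. Suppose that, for $1\le k<P$,*
$$G_k:=\sum_{n=0}^{P-1}\Big(\|q_{n+k}-q_n\|^2-2\langle C_0z_{n+k}-C_0z_n\mid z_{n+k}-z_n\rangle\Big)>0.$$
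*Then there is an instance of Problem 2.1 on $\mathcal H=\mathcal H_0\times\mathbb R^P$, with $\mathcal G=\{0\}$, $C(x,y)=(C_0x,0)$, $A$ the normal cone to a subspace, and $\beta>1/2$, that has a unique solution and on which Algorithm 2.2 with $\tau=1$ has a nonconstant periodic orbit.*

*Proof.* Indices are taken modulo $P$. Let
$$F_{n,m}=\|z_n-z_m\|^2+2\langle C_0x_n-C_0x_m\mid z_n-z_m\rangle-\|x_n-x_m\|^2.$$
Since $x_{n+1}=z_n-q_n$,
$$F_{n,m}=\|x_{n+1}-x_{m+1}\|^2-\|x_n-x_m\|^2-\|q_n-q_m\|^2+2\langle C_0z_n-C_0z_m\mid z_n-z_m\rangle.$$
The matrix $\phi_{n,m}=\frac1P\sum_{j=0}^{P-1}(P-1-j)F_{n+j,m+j}$ is symmetric with zero diagonal, and for $n\neq m$,
$$F_{n,m}+\phi_{n+1,m+1}-\phi_{n,m}=\frac1P\sum_{j=0}^{P-1}F_{n+j,m+j}=-\frac{G_{n-m}}P.$$

For large $\rho$, choose a basis $(y_n)$ of $\mathbb R^P$ with Gram matrix $\rho^2\mathrm{Id}-\phi/2$. Then $\|y_n-y_m\|^2=2\rho^2+\phi_{n,m}$ for $n\ne m$. Define $a_n\in\mathbb R^P$ by
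$$\langle a_n\mid y_{m+1}\rangle=\langle C_0x_n\mid z_m\rangle\quad\text{for all }m,$$
so that $\|a_n\|=O(1/\rho)$. Set
$$X_n=(x_n,y_n),\qquad Z_n=(z_n,y_{n+1}),\qquad NX_n=(z_n,y_{n+1}+a_n).$$
For $n\ne m$,
$$\|NX_n-NX_m\|^2-\|X_n-X_m\|^2=-\frac{G_{n-m}}P+\|a_n-a_m\|^2.$$
Fix $\rho$ so large that all these numbers are negative. By (F4), $N$ extends to a $\nu$-Lipschitz map on $\mathcal H$ with $\nu<1$.

The operator $D=\mathrm{Id}-N$ is strongly monotone. It is also $1/(1+\nu)$-cocoercive, because $\|v'\|\le\nu\|v\|$ implies
$$(1+\nu)\langle v-v'\mid v\rangle-\|v-v'\|^2=\nu\|v\|^2+(1-\nu)\langle v'\mid v\rangle-\|v'\|^2\ge0.$$
Let $A$ be the normal cone to $Y=\operatorname{span}\{Z_m\}$, so that $J_A$ is the projection onto $Y$. The operator $A+C+D$ is maximally and strongly monotone, and so it has a unique zero. Finally,
$$X_n-CX_n-DX_n=Z_n+(-C_0x_n,a_n),$$
and $(-C_0x_n,a_n)\perp Y$ by the choice of $a_n$. The backward step from $X_n$ thus returns $Z_n$, and the correction returns $Z_n-(q_n,0)=X_{n+1}$. $\square$

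**Theorem 6.2.** *Let $b>1/2$ in case (a), $b\ge9/10$ in case (b), or $b\ge1$ in case (c). Then there are a finite-dimensional instance with a unique solution, step-sizes satisfying (1.1) and $\tau\zeta=b$, and a starting point from which Algorithm 2.2 does not converge to that solution.*

*Proof.* Take $\tau=1$. An operator that is admissible for one value of $\zeta$ is admissible for all larger values. We may therefore assume that $b=9/10$ in case (b) and $b=1$ in case (c).

(a) Identify $\mathbb R^2$ with $\mathbb C$. Choose $\omega\ne0$ on the circle $\operatorname{Re}\omega=|\omega|^2/b$, so close to $0$ that $|1+\omega|^2<2b$. The map $C_0x=\omega x$ is $1/b$-cocoercive. The sequences
$$x_n=(-1)^n(1-\omega),\qquad z_n=(-1)^{n+1}(1+\omega)$$
satisfy $q_n=2(-1)^{n+1}\omega$ and $x_{n+1}=z_n-q_n$. Moreover, $G_1=16|\omega|^2\big(2-|1+\omega|^2/b\big)>0$. Apply Proposition 6.1 with $P=2$.

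(b) On $\mathbb R$, let $C_0x=\frac9{10}\max\{-25,\min\{x,25\}\}$, which is the derivative of a Huber function. Define sequences of period $8$ by the following table and the rule $(x_{n+4},z_{n+4})=-(x_n,z_n)$.

| $n$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| $x_n$ | $-25$ | $-23$ | $-20$ | $-16$ |
| $z_n$ | $-5$ | $7$ | $20$ | $61.9$ |
| $C_0z_n$ | $-4.5$ | $6.3$ | $18$ | $22.5$ |
| $q_n$ | $18$ | $27$ | $36$ | $36.9$ |

Then $x_{n+1}=z_n-q_n$ for all $n$. Summing over half a period gives the exact values
$$\begin{aligned}G_1/2&=3176.82-2988.9=187.92,&G_2/2&=7421.22-7277.4=143.82,\\G_3/2&=11665.62-11565.9=99.72,&G_4/2&=14842.44-14554.8=287.64.\end{aligned}$$
Since $G_{8-k}=G_k$, Proposition 6.1 applies.

(c) On $\mathbb R$, let $A$ be the normal cone to $\{0\}$, and let $C=\mathrm{Id}$, $D=0$, $\beta=1$ and $\mathcal G=\{0\}$. The only solution is $0$, but $z_n=0$ and $x_{n+1}=x_n$ for every starting point. $\square$

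## 7. Conclusion

When $C$ is cocoercive, the half-forward step lets FPDHF imitate the Condat–Vũ algorithm with an exact resolvent of $A+C$. The corrections are square summable even without a solution, and the two orbits stay at a bounded distance. As a result, the last-iterate rate and the behaviour on inconsistent problems carry over. Up to a limit on $\tau\zeta$, the operator $C$ also disappears from the condition that couples the step-sizes.

This limit is exactly $1/2$ for cocoercive operators and exactly $1$ for quadratics. For gradients we have only located it in $[b_*,9/10]$. The operator $D$ in our counterexample need not be a gradient, so for problem (2.2) itself the limit could lie anywhere in $[b_*,1]$. We also do not claim that (2.5) is optimal where $\gamma<1$, and our proof gives no explicit value of $K$ in cases (a) and (b).

## References

1. D. Applegate, M. Díaz, H. Lu, M. Lubin, *Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming*, arXiv:2102.04592.
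2. F. Atenas, L. Briceño-Arias, P. Guerrero, F. Roldán, *Primal-dual line search for splitting algorithms beyond Lipschitz continuity*, arXiv:2611.37894.
3. J.-B. Baillon, R. E. Bruck, S. Reich, *On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces*, Houston J. Math. 4 (1978).
4. S. Banert, M. Upadhyaya, P. Giselsson, *The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998.
5. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
6. L. M. Briceño-Arias, D. Davis, *Forward-backward-half forward algorithm for solving monotone inclusions*, SIAM J. Optim. 28 (2018).
7. L. Condat, *A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms*, J. Optim. Theory Appl. 158 (2013).
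8. E. Gorbunov, N. Loizou, G. Gidel, *Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity*, AISTATS, 2022.
9. B. Goujaud, A. Dieuleveut, A. Taylor, *Counter-examples in first-order optimization: a constructive approach*, arXiv:2303.10503.
10. T. Jiang, W. M. Moursi, S. A. Vavasis, *Range of the displacement operator of PDHG with applications to quadratic and conic programming*, arXiv:2309.15009.
11. L. Lessard, B. Recht, A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. 26 (2016).
12. Y. Li, M. Yan, *On the improved conditions for some primal-dual algorithms*, arXiv:2201.00139.
13. R. T. Marcavillaca, F. Roldán, *Inexact warped resolvent iterations*, arXiv:2606.15426.
14. R. D. C. Monteiro, B. F. Svaiter, *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean*, SIAM J. Optim. 20 (2010).
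15. J. Peypouquet, S. Sorin, *Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time*, J. Convex Anal. 17 (2010).
16. F. Roldán, *Forward primal-dual half-forward algorithm for splitting four operators*, arXiv:2310.17265.
17. E. K. Ryu, B. C. Vũ, *Finding the forward-Douglas–Rachford-forward method*, J. Optim. Theory Appl. 184 (2020).
18. P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. 38 (2000).
19. B. C. Vũ, *A splitting algorithm for dual monotone inclusions involving cocoercive operators*, Adv. Comput. Math. 38 (2013).
20. M. Yan, *A new primal-dual algorithm for minimizing the sum of three functions with a linear operator*, J. Sci. Comput. 76 (2018).
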